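Claude

*Autonomous unpublished manuscript*

A VOLUME-SENSITIVE UPPER BOUND THEOREM AND THE COST OF LINEAR PROGRAMS WITH A REVERSE CONVEX CONSTRAINT

## 1. INTRODUCTION

The subject of this paper is the problem

$$\text{(P)}\qquad \text{Minimize } \langle c,x\rangle \quad\text{subject to}\quad x\in D,\quad g(x)\le 0,$$

where $D\subset R^n$ is a polytope with nonempty interior and at most $m$ facets, $c\ne0$, and $g$ is concave on $R^n$. The dimension $n\ge2$ is fixed. The data $D$ and $c$ are known, while $g$ is available only through its values. The cost of a method is the number of values it requests.

If (P) is feasible, it has an optimal solution on an edge of $D$ [7]. By McMullen's Upper Bound Theorem [9], $D$ has $O(m^{\lfloor n/2\rfloor})$ faces. Nghia and Hieu [10] argued that an approximate solution may be much cheaper than an exact one, and proved their method finite by showing that every cut removes a definite volume. We ask how large the saving is when accuracy itself is measured by volume.

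Write $|A|$ for the volume of $A$, and let $0<\omega<1$. An *$\omega$-solution* of (P) is either a feasible point such that the better feasible points occupy volume at most $\omega|D|$, or a correct report that the whole feasible set has volume at most $\omega|D|$. Let $E(m,\omega)$ be the least worst-case cost of a deterministic method that finds an $\omega$-solution.

Up to a factor $O(\log(2/\omega))$, this cost is at most $m^{\lfloor n/2\rfloor}$ by [9]. Up to the same factor, it is at most $\omega^{-(n-1)/2}$ by the approximation theorems of Dudley and Bronshtein–Ivanov [5], [6]. Each estimate ignores one of the two parameters.

For an integer $1\le k\le n/2$, split $n=n_1+\dots+n_k$ into integers differing by at most one, and put

$$\lambda_k=\sum_{i=1}^k\frac{2}{n_i-1}.$$

THEOREM 1. *Fix $n\ge2$ and $\lambda>0$, and let*

$$U(\lambda)=\min_{q=1,\dots,n}\Big(\frac n{2q}+\frac{(q-1)\lambda}{4}\Big).$$

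*Then, as $m\to\infty$,*

$$m^{\lfloor U(\lambda)\rfloor-o(1)}\le E(m,m^{-\lambda})\le m^{U(\lambda)+o(1)}.$$

*For every integer $1\le k\le n/2$ we have $U(\lambda_k)=k$, and the cost is at least $m^{k-o(1)}$ if and only if $\lambda\ge\lambda_k$.*

The same question arises for exact solution when the vertices of $D$ are integral. Andrews [1] proved that such a polytope of volume $V$ has $O(V^{(n-1)/(n+1)})$ vertices, and this bound holds for all faces [4], [8]. Let $N(m,V)$ be the largest number of vertices of an integral $n$-dimensional polytope with at most $m$ facets and volume at most $V$.

THEOREM 2. *Fix $n\ge2$ and $\lambda>0$, and let*

$$W(\lambda)=\min_{q=1,\dots,n}\frac{2n/q+(q-1)\lambda}{q+3}.$$

*Then, as $m\to\infty$,*

$$m^{\lfloor W(\lambda)\rfloor-o(1)}\le N(m,m^{\lambda})\le m^{W(\lambda)+o(1)}.$$

*The upper bound also holds for the total number of faces. For every integer $1\le k\le n/2$ we have $W(k+\lambda_k)=k$, and $N(m,m^\lambda)\ge m^{k-o(1)}$ if and only if $\lambda\ge k+\lambda_k$.*

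Thus the threshold for every integer power of $m$ is determined in every dimension. Between thresholds we obtain the integer part of the exponent, but not its exact value. The method also bounds the cost of the $(\varepsilon,\theta)$-solutions of [10].

Both theorems come from an estimate for the number of essentially different caps of a polytope. The closest earlier results are the cap coverings of Bárány and Larman [3], [4] and the volume-sensitive cap count of Arya, Arya, da Fonseca and Mount [2]. These apply to all convex bodies and do not involve $m$. We bring in $m$ by measuring how much information one constraint carries about a cap. Tverberg's theorem [13] shows that this information is repeated in several disjoint sets of constraints. The number of repetitions is an integer, which makes the estimate sharp even when $k$ does not divide $n$.

Section 2 states the cap estimate and reduces (P) to it. Section 3 compares nested caps, and Section 4 proves the estimate by a finite enlargement procedure. Section 5 treats integral polytopes and Lipschitz constraints. Section 6 gives the extremal examples, and Section 7 lists some numerical values.

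Throughout, $\kappa$ denotes a positive constant depending only on $n$, and $C$ one depending only on $n$ and a parameter $\eta>0$. Both may change from line to line.

## 2. GENERAL SCHEME

Let $\mathcal A$ be the set of affine functions $F$ with $1\le\min_DF\le n+1$. The *cap* of $F$ is

$$K(F)=\{x\in D: F(x)\le n+2\}.$$

If $v$ minimizes $F$ on $D$, then $v+(x-v)/F(x)\in K(F)$ for all $x\in D$. Hence

$$\{x\in D:F(x)\le s\}\subset v+s\,(K(F)-v)\qquad(s\ge1).\tag{1}$$

For affine functions positive on $D$ we use Thompson's distance [12],

$$\operatorname{dist}(F,G)=\max_D|\log(F/G)|.$$

A family is *separated* if its members have pairwise distances at least 1.

THEOREM 3. *Let $q\in\{1,\dots,n\}$, $\eta>0$ and $0<\delta\le1$. A separated family in $\mathcal A$ whose caps all have volume at least $\delta|D|$ has at most*

$$C\,m^{\frac{2n}{q(q+3)}}\,\delta^{-\frac{q-1}{q+3}-\eta}$$

*members.*

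The proof occupies Sections 3 and 4. We first show how the theorem is used.

LEMMA 1. *For $q\in\{1,\dots,n\}$, $\eta>0$ and $0<\omega<1$, there is a set $X\subset D$ with $|D\setminus\operatorname{conv}X|\le\omega|D|$ that has at most*

$$C\,(m/\omega)^{\eta}\,m^{n/(2q)}\,\omega^{-(q-1)/4}$$

*points.*

Proof. Fix $0<\delta<1$. Among the affine functions with minimum 1 on $D$ and cap volume $\delta|D|$, take a maximal separated family $F_1,\dots,F_N$. Let $X$ consist of one minimizer $v_i$ of each $F_i$.

Suppose $x\in D\setminus\operatorname{conv}X$. There is an affine $f$ with $\min_Df=0$ and $f(x)<f(v_i)$ for all $i$. Scale it so that $|K(1+f)|=\delta|D|$, and choose $i$ with $\operatorname{dist}(1+f,F_i)<1$. Then

$$F_i(x)\le e(1+f(v_i))\le e^2.$$

By (1), $|D\setminus\operatorname{conv}X|\le e^{2n}N\delta|D|$.

Theorem 3 gives $N\le Cm^a\delta^{-b}$, where $a=2n/(q(q+3))$ and $b<1$ is arbitrarily close to $(q-1)/(q+3)$. Choose $\delta$ so that $e^{2n}Cm^a\delta^{1-b}=\omega$. Then $N\le C(m^a\omega^{-b})^{1/(1-b)}$, which gives the assertion. □

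We combine these test sets with the bisection of [10].

**General scheme.**

*Initialization.* Put $J=\lceil2/\omega\rceil$. For $j=0,\dots,J$, choose $D_j=\{x\in D:\langle c,x\rangle\le\alpha_j\}$ with $|D_j|=j|D|/J$.

*Test of level $j\ge1$.* Apply Lemma 1 to $D_j$ with tolerance $\omega/2$, and evaluate $g$ on the resulting set $X_j$. The test succeeds if some value is nonpositive. Level 0 counts as a failure.

*Search.* If level $J$ fails, report that the feasible set has volume at most $\omega|D|$. Otherwise use bisection to find a successful level $j$ such that level $j-1$ fails, and return a feasible point of $X_j$.

Proof of the upper bound in Theorem 1. If level $j\ge1$ fails, concavity gives $g>0$ on $\operatorname{conv}X_j$. So the feasible part of any failed $D_j$ has volume at most $\omega|D|/2$. Also $|D_j\setminus D_{j-1}|\le\omega|D|/2$. The output is therefore an $\omega$-solution. There are $O(\log(2/\omega))$ tests, each on a polytope with at most $m+1$ facets, and Lemma 1 bounds their cost. □

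## 3. VOLUME ESTIMATES FOR NESTED CAPS

In this section and the next we normalize $|D|=1$. We write $D=\{x:\ell_i(x)\ge0\text{ for all }i\}$, with one affine function for each facet and $\max_D\ell_i=1$. Inequalities between functions are understood on $D$.

By John's theorem, there are a point $o$ and an origin-centred ellipsoid $B(F)$ with

$$o+B(F)\subset K(F)\subset o+nB(F).$$

We shall use three elementary facts.

(a) *If $F\in\mathcal A$, and $G$ is affine with $|G|\le1$ on $K(F)$, then $|G|\le2F$.* Indeed, $G(x)=F(x)G(y)+(1-F(x))G(v)$, where $y=v+(x-v)/F(x)\in K(F)$.

(b) *If $F,G\in\mathcal A$ and $F\le sG$ with $s\ge1$, then $B(G)\subset\kappa sB(F)$.* This follows from (1).

(c) *A separated family has at most $(1+2e^{2r})^{n+1}$ members within distance $r$ of a positive affine function $G$.* In the $(n+1)$-dimensional norm $\|F\|_G=\max_D|F/G|$, these members have norm at most $e^r$ and mutual distances at least $e^{-r}$. Comparison of volumes gives the bound.

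Fix a maximal separated subset of $\mathcal A$. Assign to each $F\in\mathcal A$ a member $[F]$ of this subset at distance less than 1.

The *exponents* $z_1,\dots,z_n$ of a pair $(F,G)$ are defined as follows: in coordinates where $B(G)$ is the unit ball, $B(F)$ has semiaxes $e^{-z_1},\dots,e^{-z_n}$. If $G\le F\le e^\tau G$, then

$$-\kappa\le z_k\le\tau+\kappa,\qquad \Big|\sum_kz_k-\log\frac{|K(G)|}{|K(F)|}\Big|\le\kappa.\tag{2}$$

By (b) and the minimax principle for eigenvalues, replacing $F,G$ by $[F],[G]$ changes each ordered exponent by at most $\kappa$.

All random variables below take finitely many values. The letters $H$ and $I$ denote Shannon entropy and mutual information, with natural logarithms. The next lemma uses the device of [5], in which a boundary point is moved along its normal. A related primal and polar packing estimate appears in [2].

LEMMA 2. *Let $\tau\ge0$, and let $F,G$ be random elements of $\mathcal A$ with $G\le F\le e^\tau G$. Then*

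$$H([F]\mid[G])\le\mathbb E\sum_{k=1}^n\min(z_k,\tau-z_k)+\kappa.$$

Proof. Fix a value $G_0$ of $[G]$, and take the John ellipsoid of $K(G_0)$ as the unit ball. The possible values $F_i$ of $[F]$ satisfy $e^{-2}G_0\le F_i\le e^{\tau+2}G_0$. Let $o_i+B_i$ be the John ellipsoid of $K(F_i)$, let $B_i^\circ$ be the polar of $B_i$, and put

$$S_i=o_i-e^{-\tau}\nabla F_i+\tfrac12B_i+\tfrac1{4n}e^{-\tau}B_i^\circ.$$

All the $S_i$ lie in one ball of radius $\kappa$. Indeed, $K(F_i)$ is bounded by (1), and $e^{-\tau}B_i^\circ$ is bounded by (b). Also $\|\nabla F_i\|\le\kappa e^\tau$, because $0\le F_i\le\kappa e^\tau$ on the unit ball.

Let $\psi_i=\sum_k\min(z_k,\tau-z_k)$, computed for the pair $(F_i,G_0)$. Since $B_i$ and $B_i^\circ$ have the same principal axes, $|S_i|\ge e^{-\psi_i}/\kappa$.

We claim that each point belongs to at most $\kappa$ of the $S_i$. Suppose $S_i$ meets $S_j$. For $a=i,j$, write the common point as

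$$x_a-e^{-\tau}(\nabla F_a-y_a),\qquad x_a\in o_a+\tfrac12B_a,\quad y_a\in\tfrac1{4n}B_a^\circ.$$

By (a), the function $\widetilde F_a=F_a-\langle y_a,\cdot-o_a\rangle$ lies between $F_a/2$ and $3F_a/2$. Since $\nabla\widetilde F_i-\nabla\widetilde F_j=e^\tau(x_i-x_j)$, we have

$$\widetilde F_i(x_j)+\widetilde F_j(x_i)=\widetilde F_i(x_i)+\widetilde F_j(x_j)-e^\tau\|x_i-x_j\|^2\le3(n+2).$$

Thus $F_j(x_i)\le\kappa$. The function $F_j$ is nonnegative on $x_i+B_i/2$, and $K(F_i)\subset x_i+(n+1)B_i$. Hence $F_j\le\kappa$ on $K(F_i)$, and (a) gives $F_j\le\kappa F_i$. By symmetry $\operatorname{dist}(F_i,F_j)\le\kappa$, so the claim follows from (c).

Consequently $\sum_ie^{-\psi_i}\le\kappa$. Every probability vector $(p_i)$ satisfies

$$-\sum p_i\log p_i\le\sum p_i\psi_i+\log\sum e^{-\psi_i}.$$

Apply this to the conditional distribution of $[F]$ and average over $G_0$. □

We next describe each cap by $n$ constraints.

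LEMMA 3. *To every $F\in\mathcal A$ with $|K(F)|\ge\delta$ one can assign affine coordinates $u_1,\dots,u_n$, each a positive multiple of some $\ell_i$, such that:*

*(i) in these coordinates, $K(F)$ lies in $[0,1]^n$ and contains a ball of radius $1/\kappa$;*

*(ii) $\operatorname{dist}(F,1+\sum_ju_j)\le\kappa$;*

*(iii) as $F$ varies, each $u_j$ ranges over at most $m(\kappa+\log(1/\delta))$ functions.*

Proof. Choose coordinates in which $K(F)$ lies between the balls of radii 1 and $n$ about the origin. Given a unit vector $y$, change its sign if necessary so that $\langle\nabla F,y\rangle\le0$. The ray in direction $y$ leaves $K(F)$ where it leaves $D$. Hence some facet function $\ell$ satisfies

$$|\langle\nabla\ell,y\rangle|\ge\ell(0)/n.$$

Since $\ell\ge0$ on the unit ball, $\|\nabla\ell\|\le\ell(0)$. Let $s$ be an integer power of $e$ between $(n+1)\ell(0)$ and $e(n+1)\ell(0)$, and put $u=\ell/s$. Then $0\le u\le1$ on $K(F)$.

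Do this $n$ times, always taking $y$ orthogonal to the gradients already chosen. The matrix of gradients has bounded entries and determinant at least $1/\kappa$ in absolute value. This proves (i).

Put $F_0=1+\sum u_j$. Then $F_0\le n+1$ on $K(F)$, so $F_0\in\mathcal A$. By (i), the gradient of $F$ in the coordinates $u$ is bounded by $\kappa$. Thus $F\le\kappa$ on $K(F_0)\subset[0,n+1]^n$. Two applications of (a) give (ii).

Finally, $s\le e(n+1)$. If $s<1$, shrinking $D$ by the factor $1-s$ about a maximizer of $\ell$ puts it inside $\{\ell\ge s\}$. Therefore $\delta\le1-(1-s)^n\le ns$. This proves (iii). □

For $t\in R^n_+$ define

$$F_t=1+\sum_{j=1}^ne^{-t_j}u_j\in\mathcal A.$$

The caps $K(F_t)$ contain $K(F)$ and grow with $t$. When $F$ is random, put

$$\Phi(t)=\mathbb E\log\frac{|K(F_t)|}{|K(F_0)|}.$$

LEMMA 4. *For every fixed $t\in R^n_+$,*

$$H([F_0]\mid[F_t])\le\sum_jt_j-\Phi(t)+\kappa.$$

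Proof. Order the coordinates so that $t_1\ge\dots\ge t_n\ge t_{n+1}=0$. Pass from $0$ to $t$ in $n$ steps. In step $p$, increase the first $p$ coordinates by $\tau_p=t_p-t_{p+1}$.

During this step the remaining coordinates are still zero. So $u_{p+1},\dots,u_n$ lie between $0$ and $n+1$ on the larger cap. The smaller cap contains the ball of Lemma 3(i). Hence the two caps have comparable widths for all linear forms in a space of dimension $n-p$. By the minimax principle, at least $n-p$ exponents are at most $\kappa$.

In Lemma 2, bound the minimum by $z_k$ for these $n-p$ exponents and by $\tau_p-z_k$ for the others. By (2), the conditional entropy of this step is at most $p\tau_p+\kappa$ minus the increment of $\Phi$. Now sum over $p$, using $H(X\mid Z)\le H(X\mid Y)+H(Y\mid Z)$ and $\sum p\tau_p=\sum t_j$. □

## 4. A FINITE PROCEDURE FOR ENLARGING A CAP

Tverberg's theorem [13] states that any list of at least $dr+1$ points in an affine space of dimension $r-1$ can be divided into $d+1$ parts whose convex hulls have a common point. For a cone $\Gamma\subset R^J_+$ and $A\subset J$, let $\Gamma_A$ consist of the vectors of $\Gamma$ supported in $A$.

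LEMMA 5. *Let $J$ be a finite set, $d\ge1$ an integer, and $\Gamma\subset R^J_+$ a convex cone. Suppose $\dim\Gamma_A<\#A/d$ for every nonempty $A\subset J$. Then $J$ has $d+1$ disjoint, possibly empty, subsets, each of which meets the support of every nonzero vector of $\Gamma$.*

Proof. We use induction on $\#J$. If $\Gamma=\{0\}$, take empty sets. Otherwise delete the coordinates that vanish on $\Gamma$, and choose $x^0\in\Gamma$ with all coordinates positive.

Let $r=\dim\Gamma$, so that $\#J\ge dr+1$. The forms $x\mapsto x_j/x_j^0$ on the span of $\Gamma$ all equal 1 at $x^0$. They therefore lie in an affine space of dimension $r-1$. Tverberg's theorem gives $d+1$ equal convex combinations of them, with disjoint nonempty supports $T_0,\dots,T_d$.

A vector of $\Gamma$ that vanishes on one $T_i$ must vanish on their union $S$, and so belongs to $\Gamma_{J\setminus S}$. Apply the induction hypothesis to this cone in $R^{J\setminus S}$, and adjoin the resulting sets to $T_0,\dots,T_d$ respectively. □

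Fix $0<\eta<1/2$ and an integer $\tau_0$, to be chosen later in terms of $n$ and $\eta$. A *move of order $d$* replaces $t$ by $t'=t+\tau\mathbf 1_A$, where $A\subset\{1,\dots,n\}$ is nonempty and $\tau\ge\tau_0$ is an integer. It is allowed only if at least $\#A/d$ exponents of $(F_t,F_{t'})$ are at least $(1-\eta)\tau$.

LEMMA 6. *There is $C_1=C_1(n,\eta,\tau_0)$ with the following property. If $1\le d\le n$ and no move of order $d$ is allowed at $t$, then there are $d+1$ disjoint sets $T\subset\{1,\dots,n\}$, each satisfying*

$$F_t\le C_1\Big(1+\sum_{j\in T}e^{-t_j}u_j\Big).\tag{3}$$

Proof. In the coordinates $x_j=e^{-t_j}u_j$, the polytope lies in $R^n_+$ and meets $[0,1]^n$, and $F_t=1+\sum x_j$.

If the assertion is false, then for some fixed $d$ there are such polytopes $D_\nu$ that allow no move and for which the conclusion fails with $C_1=\nu$. Along a subsequence they converge, in the Painlevé–Kuratowski sense, to a closed convex set $D_\infty$ containing a point $p\in[0,1]^n$ (see [11, Chapter 4]). Let $\Gamma$ be its recession cone. There are two cases.

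A. *The hypothesis of Lemma 5 holds.* Take the $d+1$ sets it provides. Along a further subsequence, one of them, say $T$, violates (3) at points $x^\nu\in D_\nu$:

$$1+\|x^\nu\|_1>\nu\Big(1+\sum_{j\in T}x^\nu_j\Big).$$

Thus $\|x^\nu\|_1\to\infty$, and a limit point $y$ of $x^\nu/\|x^\nu\|_1$ is nonzero and vanishes on $T$. Take $p^\nu\in D_\nu$ tending to $p$. Limits of points on the segments $[p^\nu,x^\nu]$ fill the ray $p+R_+y$. Hence $y\in\Gamma$, contrary to the choice of $T$.

B. *Some nonempty $A$ has $r=\dim\Gamma_A\ge\#A/d$.* Choose independent $y^1,\dots,y^r\in\Gamma_A$ with $\|y^i\|_1=1/2$, and fix a large integer $\tau\ge\tau_0$. For large $\nu$, the set $D_\nu$ contains points within $\ell_1$-distance $1/2$ of $p$ and of each $p+e^\tau y^i$. All these points belong to $K(F_{t'})$, where $t'=t+\tau\mathbf 1_A$.

Consequently $B(F_{t'})$ contains an $r$-dimensional ball of radius $\gamma e^\tau$, where $\gamma>0$ depends only on $n$ and the $y^i$. On the other hand, $K(F_t)\subset[0,n+1]^n$. At least $r$ exponents are therefore at least $\tau-\log(\kappa/\gamma)$. This exceeds $(1-\eta)\tau$ if $\tau$ was chosen large enough. So a move is allowed, again a contradiction. □

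We say that $T$ *controls* $F$ at $t$ if (3) holds. The next proof uses conditionally independent copies, a device familiar from information theory [14].

LEMMA 7. *Let $F$ be random and $t$ fixed. There is a function $Y$ of $F$ that determines $[F_t]$ and has the following property. If $T$ controls every value of $F$ at $t$, and $Z$ is any function of $F$, then*

$$H(Y\mid Z)\le\sum_{j\in T}I(u_j;Y\mid Z)+C.$$

Proof. Put $G=[F_t]$ and $w_j=e^{-t_j}u_j$. Then $0\le w_j\le eG$. For each value of $G$, partition the ball of radius $e$ in the norm $\|\cdot\|_G$ into at most $C$ cells of diameter at most $1/(2enC_1)$. Let $Y$ record $G$ and the cells containing $w_1,\dots,w_n$.

Given $(Y,Z)$, draw variables $w'_j$, $j\in T$, independently, each with the conditional law of $w_j$. Each $w'_j$ lies in the same cell as $w_j$. So (3) gives

$$\frac{G}{2eC_1}\le1+\sum_{j\in T}w'_j\le(1+ne)G.$$

By (c), the list $w'=(w'_j)_{j\in T}$ leaves at most $C$ possibilities for $G$, and hence for $Y$. Conditional independence now gives

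$$\begin{aligned}H(Y\mid Z)&\le I(w';Y\mid Z)+C\\&=H(w'\mid Z)-\sum_{j\in T}H(w'_j\mid Y,Z)+C\\&\le\sum_{j\in T}I(w'_j;Y\mid Z)+C.\end{aligned}$$

Finally, $(w'_j,Y,Z)$ has the same law as $(w_j,Y,Z)$. □

We apply the following procedure separately to each member $F$ of the family in Theorem 3.

**Enlargement procedure.**

*Initialization.* Choose $u_1,\dots,u_n$ by Lemma 3 and set $t=0$.

*Stage $d=1,\dots,n$.* Make moves of order $d$ as long as one is allowed. Call the resulting vector $t^d$. Record $d+1$ disjoint sets that control $F$ at $t^d$, as provided by Lemma 6.

Proof of Theorem 3. Consider a finite subfamily with $N\ge1$ members, and put $L=\log(1/\delta)$.

*Step 1: a common history.* If $\tau_0$ is large, (2) shows that a move of length $\tau$ increases the logarithm of the cap volume by at least $\tau/4$. This volume stays between $\delta$ and 1. Hence the procedure terminates, the lengths sum to at most $4L$, and there are at most $4L/\tau_0$ moves.

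The *history* of $F$ consists of the triples $(d,A,\tau)$ of its moves and the sets recorded at the ends of the stages. The lengths are determined by their partial sums. So the number of histories is at most

$$\kappa\sum_{M\le4L/\tau_0}(n2^n)^M\binom{\lfloor4L\rfloor}{M}\le\kappa\,(n2^n\tau_0)^{4L/\tau_0}(1+1/\tau_0)^{4L}\le\kappa e^{\eta L},$$

provided $\tau_0\ge1/\eta$ is large enough in terms of $n$ and $\eta$.

Retain $N'\ge Ne^{-\eta L}/\kappa$ members with the same history, and let $F$ be uniformly distributed among them. The moves, the vectors $t^d$ and the controlling sets are now nonrandom. Write $X\lesssim X'$ for $X\le X'+\kappa\eta L+C$.

*Step 2: decomposition of the entropy.* Let $Y_d$ be the variable of Lemma 7 at $t^d$, and let $Y_0=F$. Put

$$h_d=H(Y_{d-1}\mid Y_d,\dots,Y_n),\qquad d=1,\dots,n.$$

One of the $n+1$ disjoint sets recorded at the last stage is empty. Lemma 7 therefore gives $H(Y_n)\le C$, so

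$$\log N'\lesssim\sum_{d=1}^nh_d.\tag{4}$$

By Lemma 3(ii) and (c), $[F_0]$ determines $F$ up to $\kappa$ possibilities. Hence

$$\sum_{i\le d}h_i=H(F\mid Y_d,\dots,Y_n)\le H([F_0]\mid[F_{t^d}])+\kappa.\tag{5}$$

*Step 3: the number of constraints.* For $d\ge2$, there are $d$ disjoint controlling sets at $t^{d-1}$. Summing Lemma 7 over them gives

$$d\,h_d\le\sum_{j=1}^nI(u_j;Y_{d-1}\mid Y_d,\dots,Y_n)+C.$$

This also holds for $d=1$, since $u_1,\dots,u_n$ are functions of $F$ and determine it up to $\kappa$ possibilities. Sum over $d$, and use the chain rule and Lemma 3(iii):

$$\sum_{d=1}^nd\,h_d\le\sum_jH(u_j)+C\lesssim n\log m.\tag{6}$$

*Step 4: the volume.* Let $b_d$ be the sum of $\tau\,\#A/d$ over the moves of stage $d$. In such a move, at least $\#A/d$ exponents satisfy

$$\min(z_k,\tau-z_k)\le z_k-(1-2\eta)\tau.$$

Apply Lemma 2 to each move and add. The accumulated constants are at most $\kappa L/\tau_0\le\kappa\eta L$. Using (2) and (5), we obtain

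$$\sum_{i\le d}h_i\lesssim\Phi(t^d)-\sum_{i\le d}b_i.\tag{7}$$

Since $\sum_jt^d_j=\sum_{i\le d}i\,b_i$, Lemma 4 and (5) also give

$$\sum_{i\le d}h_i\lesssim\sum_{i\le d}i\,b_i-\Phi(t^d).$$

Adding these two inequalities eliminates $\Phi$:

$$2\sum_{i\le d}h_i\lesssim\sum_{i\le d}(i-1)b_i\qquad(d=1,\dots,n).\tag{8}$$

Moreover $\Phi(t^n)\le L$, so (4) and (7) give

$$\sum_{d=1}^nb_d\lesssim L-\log N'.\tag{9}$$

*Step 5: conclusion.* Put $a_d=\max(0,1-d/(2q))$ for $d\le n$, and $a_{n+1}=0$. Multiply (8) by $a_d-a_{d+1}\ge0$ and sum. The result is

$$2\sum_da_dh_d\lesssim\sum_da_d(d-1)b_d.$$

Because $d$ and $q$ are integers,

$$(2q-d)(d-1)=q(q-1)-(d-q)(d-q-1)\le q(q-1).\tag{10}$$

Thus $a_d(d-1)\le(q-1)/2$. Combining this with (4), (6) and (9), we get

$$\log N'\lesssim\frac1{2q}\sum_dd\,h_d+\sum_da_dh_d\lesssim\frac n{2q}\log m+\frac{q-1}4(L-\log N').$$

Since $\log N\lesssim\log N'$, it follows that

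$$\log N\lesssim\frac{2n}{q(q+3)}\log m+\frac{q-1}{q+3}L.$$

Replacing $\eta$ by $\eta/\kappa$ completes the proof. □

## 5. CASES OF INTEGRAL VERTICES AND OF A LIPSCHITZ CONSTRAINT

Proof of the upper bound in Theorem 2. Let $D$ be integral, with volume at most $V$, and let $Q$ be a nonempty proper face. Consider the affine functions $f$ that vanish on $Q$ and are at least 2 at every vertex outside $Q$. They form a nonempty polyhedron containing no line. Choose an extreme point $f_Q$ of this polyhedron.

By extremality, the vertices at which $f_Q$ equals 0 or 2 affinely span $R^n$. So $K(1+f_Q)$ contains an integral simplex, and has volume at least $1/n!$. If $Q\ne Q'$, some vertex belongs to just one of these faces, whence

$$\operatorname{dist}(1+f_Q,1+f_{Q'})\ge\log3>1.$$

Theorem 3, with $\delta=1/(n!V)$, bounds the number of faces by

$$C\,m^{\frac{2n}{q(q+3)}}\,V^{\frac{q-1}{q+3}+\eta}.\qquad\square$$

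Following [10], an *$(\varepsilon,\theta)$-solution* is a point $x\in D$ with $g(x)\le\theta$ whose objective value exceeds the optimum by at most $\varepsilon$.

THEOREM 4. *Suppose (P) is feasible, $D$ lies in the unit ball, and $g$ is 1-Lipschitz on $D$. Let $M$ be the oscillation of $\langle c,x\rangle$ on $D$. For $0<\varepsilon\le M$, $0<\theta<1$, $q\in\{1,\dots,n\}$ and $\eta>0$, an $(\varepsilon,\theta)$-solution can be found at cost at most*

$$C\,m^{\frac n{q(q+1)}}\,\theta^{-\frac{n(q-1)}{2(q+1)}-\eta}\log(2M/\varepsilon).$$

Proof. We first construct a test set for $D$. For each unit vector $y$ put

$$F^y(x)=1+\frac2\theta\Big(\max_{x'\in D}\langle y,x'\rangle-\langle y,x\rangle\Big).$$

Take a maximal separated family of these functions, and let $X$ contain one minimizer of each. Every $F^y$ is less than $e$ at some point of $X$. Thus every point of $D$ is within distance $\theta$ of $\operatorname{conv}X$.

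We have $1\le F^y\le e^\tau$, where $\tau=\log(5/\theta)$. By (1), the relative cap volumes lie between $e^{-n\tau}$ and 1. Divide the family into $O(\tau)$ groups, each with relative cap volumes in an interval $[\delta,2\delta]$. For a group of $N$ members, apply Lemma 2 to a uniformly chosen member and $G=1$. With (2) and (c), this gives

$$\log(1/\delta)\le n\tau-\log N+\kappa.$$

Substitute this in Theorem 3, applied with a sufficiently small parameter. We obtain

$$(2q+2)\log N\le\frac{2n}q\log m+(q-1)n\tau+\eta\tau+C.$$

After summing over the groups, $\#X$ satisfies the stated bound without its last factor.

Now bisect the range of objective values, starting with a test of its upper end. At level $\alpha$, use such a test set for $D\cap\{\langle c,x\rangle\le\alpha\}$. If some test point has $g\le\theta$, record it and lower the upper end to $\alpha$. Otherwise concavity and the Lipschitz condition give $g>0$ on this polytope, so $\alpha$ is a lower bound for the optimum. The first test succeeds by feasibility. After $O(\log(2M/\varepsilon))$ tests, the last recorded point is an $(\varepsilon,\theta)$-solution. □

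## 6. EXTREMAL EXAMPLES

We take products of the classical lattice paraboloids that attain Andrews' bound. For integers $p\ge1$ and $R\ge2$, let

$$P(p,R)=\operatorname{conv}\{(a,\|a\|^2):a\in\{0,\dots,R\}^p\}\subset R^{p+1}.$$

Over the cube $[0,R]^p$, this polytope is given by $\sum\phi(x_i)\le y\le R\sum x_i$, where $\phi$ interpolates $s^2$ linearly between integers. It has at most $R^p+2p+1$ facets, and volume at most $pR^{p+2}$. The affine function $y-2\langle a,x\rangle+\|a\|^2$ takes the value $\|a'-a\|^2$ at $(a',\|a'\|^2)$. In particular, all $(R+1)^p$ listed points are vertices.

Completion of the proofs of Theorems 1 and 2. For integers $d\ge2$, inequality (10) can be written as

$$\frac d{2q}+\frac{q-1}4\cdot\frac2{d-1}\ge1,$$

with equality when $d\in\{q,q+1\}$. Summing over $d=n_1,\dots,n_k$ gives

$$\frac n{2q}+\frac{q-1}4\lambda_k\ge k,$$

with equality for $q=\lfloor n/k\rfloor\ge2$. Hence $U(\lambda_k)=k$, and $U(\lambda)\ge k$ exactly when $\lambda\ge\lambda_k$. Rearranging the same inequality shows that $W(k+\lambda_k)=k$, and $W(\lambda)\ge k$ exactly when $\lambda\ge k+\lambda_k$. Also $U,W\le n/2$. A lower bound with exponent zero is trivial, so it remains to construct examples for each $1\le k\le n/2$.

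Fix a small constant $\beta>0$ depending on $n$, and put

$$D=\prod_{i=1}^kP(n_i-1,R_i),\qquad R_i=\big\lfloor(\beta m)^{1/(n_i-1)}\big\rfloor.$$

For large $m$, this is an integral polytope with at most $m$ facets. If $N$ is its number of vertices, then

$$N\ge(\beta m)^k,\qquad |D|\le\kappa(\beta m)^{k+\lambda_k},\qquad |D|\le\kappa N(\beta m)^{\lambda_k}.\tag{11}$$

For small $\beta$, the first two inequalities prove the lower bound in Theorem 2.

For a vertex $v$ of $D$, let $f_v$ be the sum of the affine functions above over the $k$ factors. It vanishes at $v$ and is at least 1 at the other vertices. The caps

$$A_v=\{x\in D:f_v(x)\le1/3\}$$

are disjoint, because every representation of a point of $A_v$ as a convex combination of vertices gives $v$ weight at least $2/3$. The vertices with $f_v\le4$ affinely span $R^n$. Shrinking their convex hull about $v$ shows that the smaller cap $A'_v=\{x\in D:f_v(x)\le1/4\}$ has volume at least $16^{-n}/n!$.

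For a set $S$ of vertices, define

$$D_S=\{x\in D:f_v(x)\ge1/3\text{ for all }v\in S\},\qquad g_S(x)=\rho-\min_{x'\in D_S}\|x-x'\|,$$

where $\rho=1/(12\max_v\|\nabla f_v\|)$. The set $D_S$ contains the barycentre of the vertices, and $g_S$ is concave. For $g_\emptyset$ the problem is infeasible. For $g_S$, every $A'_v$ with $v\in S$ is feasible. Furthermore, $g_S(x)=g_\emptyset(x)$ unless the projection of $x$ onto $D$ lies in some $A_v$ with $v\in S$.

Let $\lambda\ge\lambda_k$. Suppose a deterministic method finds an $m^{-\lambda}$-solution for $g_\emptyset$ with fewer than $N/2$ evaluations. It must report that the feasible set is small. Let $S$ consist of the vertices whose caps contain no projection of a query point. Then $\#S\ge N/2$, and the method gives the same report for $g_S$. But the feasible set of $g_S$ has volume at least $16^{-n}N/(2\,n!)$. By (11), this exceeds $m^{-\lambda}|D|$ when $\beta$ is small. The report is false, so $E(m,m^{-\lambda})\ge N/2$. □

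Remark 1. Every polytope has affine functions $f_v$ that vanish at $v$ and are at least 1 at the other vertices. The preceding argument, with $S$ a single vertex, shows that deciding feasibility of (P) requires one evaluation per vertex in the worst case. By concavity, this many suffice. Thus $N(m,V)$ is also the exact deterministic cost of deciding feasibility over the integral polytopes of Theorem 2.

Remark 2. The lower bound in Theorem 1 concerns deterministic methods. If a fixed probability of error is accepted, $O(1/\omega)$ uniformly distributed test points suffice.

## 7. NUMERICAL VALUES

The following table gives $\lambda_k$. The threshold for cost $m^k$ is accuracy $m^{-\lambda_k}$. For integral polytopes, the threshold for $m^k$ vertices is volume $m^{k+\lambda_k}$.

| $n$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 4 | 2/3 | 4 | | | |
| 5 | 1/2 | 3 | | | |
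| 6 | 2/5 | 2 | 6 | | |
| 7 | 1/3 | 5/3 | 5 | | |
| 8 | 2/7 | 4/3 | 4 | 8 | |
| 9 | 1/4 | 7/6 | 3 | 7 | |
| 10 | 2/9 | 1 | 8/3 | 6 | 10 |
| 11 | 1/5 | 9/10 | 7/3 | 5 | 9 |

For example, in dimension 11 the bounds of McMullen and Andrews together allow about $m^5$ vertices at volume $m^6$. Theorem 2 allows only $m^{29/9+o(1)}$ vertices at that volume, and places the threshold for $m^5$ vertices at volume $m^{14}$.

The exact exponents between consecutive thresholds are not determined here. The constants are not explicit, because Lemma 6 is proved by compactness. Our cost estimates count evaluations of $g$ and do not include the work of constructing the test sets.

## REFERENCES

[1] G.E. Andrews, *A lower bound for the volume of strictly convex bodies with many boundary lattice points*, Trans. Amer. Math. Soc. 106 (1963), 270–279.

[2] R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms 18 (2022), no. 4; arXiv:1910.14459.

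[3] I. Bárány and D.G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika 35 (1988), 274–291.

[4] I. Bárány and D.G. Larman, *The convex hull of the integer points in a large ball*, Math. Ann. 312 (1998), 167–181.

[5] E.M. Bronshtein and L.D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975), 852–853.

[6] R.M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974), 227–236.

[7] R.J. Hillestad and S.E. Jacobsen, *Linear programs with an additional reverse convex constraint*, Appl. Math. Optim. 6 (1980), 257–269.

[8] S.V. Konyagin and K.A. Sevast'yanov, *A bound, in terms of its volume, for the number of vertices of a convex polyhedron when the vertices have integer coordinates*, Funct. Anal. Appl. 18 (1984), 11–13.

[9] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika 17 (1970), 179–184.

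[10] N.D. Nghia and N.D. Hieu, *A method for solving reverse convex programming problems*, Acta Math. Vietnam. 11 (1986), no. 2.

[11] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[12] A.C. Thompson, *On certain contraction mappings in a partially ordered vector space*, Proc. Amer. Math. Soc. 14 (1963), 438–443.

[13] H. Tverberg, *A generalization of Radon's theorem*, J. London Math. Soc. 41 (1966), 123–128.

[14] Z. Zhang and R.W. Yeung, *On characterization of entropy function via information inequalities*, IEEE Trans. Inform. Theory 44 (1998), 1440–1452.
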